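\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\by}{\mathbf y}
\newcommand{\G}{\mathcal G}
\newcommand{\Leb}{\mathrm{Leb}}

\newtheorem{theorem}{Theorem}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}

\title{\textbf{A Direct Proof of Posterior Consistency\\ in Bayesian Inverse Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{CB20a} states that, in Bayesian inverse regression with replicated
responses, the leave-one-out posterior of a covariate concentrates at its true value. We give a
self-contained proof of under a page. It uses the strong law of large numbers, Fatou's lemma and
Fubini's theorem, and no theorem on posterior convergence. The left-out observation is dealt with
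by comparing the likelihoods at sample sizes $n$ and $n/2$, so that its factor cancels. Several of
the original hypotheses are not needed. On the other hand, the printed statement requires three
provisos. We make them explicit, and show by counterexamples that it is false if any one of them
is omitted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In inverse regression one models responses in terms of covariates, and then asks about a covariate
that was not observed. Reconstructing past climate from fossil counts is the standard example.
\citet{Bhattacharya13} proposed to check such models by leave-one-out cross-validation (LOO-CV):
each covariate is hidden in turn and compared with its posterior. This raises the question of
consistency. \citet{CB17} observed that with one response per covariate the LOO-CV posterior does
not in general concentrate.

\citet{CB20a}, henceforth CB, take $m$ responses at each of $n$ covariates and give the hidden
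covariate a data-dependent uniform prior. Their main result, Theorem 3 of that paper, asserts
consistency as $n\to\infty$ and then $m\to\infty$. The proof starts from the posterior convergence
theorem of \citet{Shalizi09}, converts it to weak convergence, and transfers this to the LOO-CV
posterior of the parameter. It then applies the Scheff\'e and Portmanteau theorems, and ends with
a separate analysis at the true parameter. The misspecified version in \citet{CB20b} has the same
starting point.

We replace this chain, Shalizi's theorem included, by an estimate of a single ratio. Most of the
ingredients are known. That the support of the prior shrinks to the true covariate is CB's
observation. Bounding a posterior denominator by Fatou's lemma, and a numerator by its expectation,
goes back to \citet{Schwartz65} and \citet{BSW99}, and is also Shalizi's method. For the full-data
posterior, \citet{Tang21} and \citet{Mildner26} have consistency theorems that avoid Shalizi's last
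two conditions. The step we have not seen elsewhere is the comparison of two sample sizes in
(\ref{eq:cancel}). It lets conditions on the full-data likelihood act directly on the LOO-CV
posterior.

Read literally, CB's theorem is false, so no proof can establish it exactly as printed. We prove
its whole conclusion, for the same model and prior, under three provisos that close gaps in the
original argument. None of the three can be dropped.

Section \ref{sec:setup} describes the model, the prior and the LOO-CV posterior, and Section
\ref{sec:hyp} the hypotheses. The entire proof is in Section \ref{sec:main}. Section
\ref{sec:disc} discusses its scope, and Section \ref{sec:concl} concludes. The Appendix lists
Shalizi's conditions and gives the counterexamples; the proof does not depend on it.

\section{Preliminaries and setup}
\label{sec:setup}

The covariates $x_1,x_2,\ldots$ are fixed points of a Borel set $\mathcal X\subseteq\mathbb R^d$.
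The responses $y_{kj}$, $k,j\geq1$, are independent, with densities $f(\cdot|\theta,x_k)$. The
parameter $\theta=(\eta,\xi)$ lies in a metric space $\Theta$, possibly infinite-dimensional, with
prior probability measure $\pi$. Here $\eta(x)$ is the mean response at $x$, and $\xi$ collects any
other parameters. In a model with a link function $H$, our $\eta$ is CB's $H\circ\eta$. Both
$f(y|\theta,x)$ and $\eta(x)$ are finite and jointly measurable. Expectations and almost sure
statements refer to the true value $\theta_0=(\eta_0,\xi_0)$.

Write $\by_k=(y_{k1},\ldots,y_{km})$, $f(\by_k|\theta,x)=\prod_{j\leq m}f(y_{kj}|\theta,x)$,
$\bY_{nm}=(\by_1,\ldots,\by_n)$ and $\bX_{n,-i}=(x_k:k\leq n,\,k\neq i)$.

\subsection{Prior for the left-out covariate}

Fix $i$ and $m\geq2$. Let $\bar y_i$ and $s_i^2$ be the sample mean and variance of $\by_i$, let
$c\geq1$ be a constant, and put
\begin{equation}
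J_{im}=\Big[\bar y_i-\frac{cs_i}{\sqrt m},\ \bar y_i+\frac{cs_i}{\sqrt m}\Big],
\qquad B_{im}(\theta)=\{x\in\mathcal X:\eta(x)\in J_{im}\}.
\label{eq:prior}
\end{equation}
Vector responses are treated coordinatewise. Given $\theta$, CB's prior for the left-out covariate
$\tilde x_i$ is uniform on $B_{im}(\theta)$. Integrating out $\tilde x_i$ gives the weight
\[
w(\theta)=\frac1{\Leb(B_{im}(\theta))}\int_{B_{im}(\theta)}f(\by_i|\theta,x)\,dx ,
\]
which we set to zero if the uniform distribution does not exist. The posterior density
$\pi(x|\theta,\by_i)$ of $\tilde x_i$ is defined when $0<w(\theta)<\infty$. It is proportional to
$f(\by_i|\theta,x)$ on $B_{im}(\theta)$ and vanishes elsewhere.

\subsection{The LOO-CV posterior}

For $n\geq i$, the likelihood ratios with and without the $i$-th factor are
\[
R_n(\theta)=\prod_{k\leq n}\frac{f(\by_k|\theta,x_k)}{f(\by_k|\theta_0,x_k)},
\qquad
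L_n(\theta)=\prod_{k\leq n,\ k\neq i}\frac{f(\by_k|\theta,x_k)}{f(\by_k|\theta_0,x_k)}.
\]
Note that $EL_n(\theta)\leq1$. With $d\nu=w\,d\pi$, the posterior of $\theta$ given
$(\bX_{n,-i},\bY_{nm})$ is proportional to $L_n\,d\nu$. Hence the LOO-CV posterior, equation (2.2)
of CB, is
\begin{equation}
\pi(\tilde x_i\in A|\bX_{n,-i},\bY_{nm})
=\frac{\int\pi(\tilde x_i\in A|\theta,\by_i)\,L_n\,d\nu}{\int L_n\,d\nu}.
\label{eq:loo}
\end{equation}
The measure $\nu$ depends on $m$ and $\by_i$, but not on $n$.

\section{Discussion regarding the hypotheses}
\label{sec:hyp}

\subsection{The original hypotheses}
\label{subsec:orig}

For each $m$, let $h(\theta)=-\lim_n n^{-1}E\log R_n(\theta)$ be the Kullback--Leibler divergence
rate and let $I=\{h=\infty\}$. Write $h(A)$ for the $\pi$-essential infimum of $h$ over $A$. CB
exclude misspecification, taking $h(\Theta)=0$, and assume Shalizi's conditions (S1)--(S7) for
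each $m$. Condition (S5) supplies non-random measurable sets $\G_n$ with three properties: every
$\theta$ lies in $\G_n$ for all large $n$, the mass $\pi(\G_n^c)$ decays exponentially, and
\begin{equation}
\Delta_n:=\sup_{\theta\in\G_n\setminus I}\big|n^{-1}\log R_n(\theta)+h(\theta)\big|
\longrightarrow0\quad\text{almost surely}.
\label{eq:unif}
\end{equation}
As \citet[Appendix B]{Mildner26} points out, Shalizi's wording could also mean uniformity on each
fixed set of the sequence. CB's theorem fails under that reading, even with the provisos below
(Section \ref{ex:fixed}), so we use (\ref{eq:unif}).

CB make three further assumptions. The first is continuity of $\pi(x|\theta,\by_i)$ in $\theta$,
of which we keep only the following weak form.

\begin{as}
\label{as:1}
Almost surely, for all large $m$, the density $\pi(x|\theta,\by_i)$ is defined for $\theta$ near
$\theta_0$, and along any sequence $\theta\to\theta_0$ it converges to $\pi(x|\theta_0,\by_i)$ for
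almost every $x$.
\end{as}

\begin{as}
\label{as:2}
The map $x\mapsto f(\by_i|\theta_0,x)$ is continuous.
\end{as}

\begin{as}
\label{as:3}
The map $\eta_0$ is injective.
\end{as}

We shall not use Assumption \ref{as:2}, nor conditions (S5)(3), (S6) and (S7).

\subsection{Three provisos}

\begin{itemize}
\item[(P1)] The inverse of $\eta_0$ is continuous at $\eta_0(x_i)$.
\item[(P2)] For each $m$, we have $\pi(I)=0$, and $h(V^c)>0$ for every open $V\ni\theta_0$.
\item[(P3)] The tail bound of (S5) holds for $\nu$: almost surely, for all large $m$, the measure
$\nu$ is finite and $\nu(\G_n^c)$ decays exponentially in $n$. The constants may depend on $m$
and $\by_i$.
\end{itemize}

Each proviso corresponds to a step of the original argument. The proof of CB's Theorem 2 treats
(P1) as a consequence of injectivity. The inequality in (P2) is a weak form of their Lemma 3.1.
That lemma is false in general, because a positive divergence can have rate zero. Their Section 5
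asserts that Shalizi's conditions, and with them consistency, pass from the full-data posterior to
the LOO-CV posterior. This can fail without (P3), and also without $\pi(I)=0$.

\section{Consistency of the LOO-CV posterior}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Suppose that $h(\Theta)=0$ and that (S1)--(S5) hold for each $m$. Let $i\geq1$, give $\tilde x_i$
the uniform prior on $B_{im}(\theta)$, and let Assumptions \ref{as:1} and \ref{as:3} and (P1)--(P3)
hold. Then for any neighborhood $U$ of $x_i$, almost surely,
\[
\lim_{n\to\infty}\pi(\tilde x_i\in U^c|\bX_{n,-i},\bY_{nm})=0\quad\text{for all large }m.
\]
In particular, $\lim_{m\to\infty}\lim_{n\to\infty}\pi(\tilde x_i\in U^c|\bX_{n,-i},\bY_{nm})=0$
almost surely.
\end{theorem}

\begin{proof}
Condition on the row $(y_{ij})_{j\geq1}$. The other rows keep their distribution, and by Fubini's
theorem (\ref{eq:unif}) remains valid for almost every value of this row.

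\medskip
\noindent\emph{Step 1: choice of $m$.}
By the strong law, $\bar y_i\to\eta_0(x_i)$ and
\[
\frac{s_i^2}{m}\leq\frac{\max_{j\leq m}|y_{ij}|}{m}\cdot\frac{\sum_{j\leq m}|y_{ij}|}{m-1}
\longrightarrow0 .
\]
So $J_{im}$ shrinks to $\eta_0(x_i)$, and (P1) gives $B_{im}(\theta_0)\subseteq U$ for all large
$m$. Fix such an $m$, large enough also for Assumption \ref{as:1} and (P3), and let $\epsilon>0$.
Since $\pi(\tilde x_i\in U|\theta_0,\by_i)=1$, Assumption \ref{as:1} and Fatou's lemma give an open
$V\ni\theta_0$ on which $w>0$ and $\pi(\tilde x_i\in U|\theta,\by_i)\geq1-\epsilon$. By
(\ref{eq:loo}),
\begin{equation}
\pi(\tilde x_i\in U^c|\bX_{n,-i},\bY_{nm})\leq\epsilon+\frac{\int_{V^c}L_n\,d\nu}{\int L_n\,d\nu}.
\label{eq:ratio}
\end{equation}

\noindent\emph{Step 2: the numerator.}
Choose $\delta$ with $0<2\delta<h(V^c)$, and put $n'=\lfloor n/2\rfloor$. Once $n'\geq i$, the
$i$-th factor cancels from $R_n/R_{n'}$. By (\ref{eq:unif}) and $\pi(I)=0$, almost surely for all
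large $n$,
\begin{equation}
\frac{L_n}{L_{n'}}=\frac{R_n}{R_{n'}}
\leq\exp\{-(n-n')h+n\Delta_n+n'\Delta_{n'}\}\leq e^{-\delta n}
\label{eq:cancel}
\end{equation}
holds $\nu$-almost everywhere on $V^c\cap\G_{n'}\cap\G_n$. Consequently
\[
\int_{V^c}L_n\,d\nu\leq Z_n:=e^{-\delta n}\int L_{n'}\,d\nu+\int_{\G_{n'}^c\cup\G_n^c}L_n\,d\nu .
\]
By Fubini's theorem and (P3), for some $\gamma>0$,
\[
EZ_n\leq e^{-\delta n}\nu(\Theta)+\nu(\G_{n'}^c)+\nu(\G_n^c)=O(e^{-2\gamma n}).
\]
Thus $\sum_ne^{\gamma n}Z_n$ has finite mean, and $e^{\gamma n}\int_{V^c}L_n\,d\nu\to0$ almost
surely.

\medskip
\noindent\emph{Step 3: the denominator.}
The set $V\cap\{h<\gamma\}$ has positive $\pi$-measure, because $h(\Theta)=0<h(V^c)$. It has
positive $\nu$-measure, because $w>0$ on $V$. At each of its points $e^{\gamma n}R_n\to\infty$ by
(\ref{eq:unif}). The $i$-th factor is finite and free of $n$, so $e^{\gamma n}L_n\to\infty$ there
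too. Fatou's lemma gives $e^{\gamma n}\int L_n\,d\nu\to\infty$ almost surely.

\medskip
The ratio in (\ref{eq:ratio}) therefore tends to zero almost surely. Let $\epsilon\downarrow0$
along a sequence. As there are only countably many $m$, the theorem follows.
\end{proof}

\section{Discussion of the scope of the result}
\label{sec:disc}

Proviso (P1) follows from Assumption \ref{as:3} when $\eta_0$ is continuous and $\mathcal X$ is
compact. It also follows when $\eta_0$ is a continuous real function on an interval, since $\eta_0$
is then strictly monotone.

Proviso (P3) follows from (S5) whenever $w$ is bounded, and this is so in all the illustrations in
Section 4.1 of CB. For Bernoulli and Poisson responses, $w\leq1$. For Gaussian responses, $w$ is at
most the maximum of the likelihood of $\by_i$ over all means and variances, which is finite because
$s_i>0$. By H\"older's inequality it is even enough that $w\in L^p(\pi)$ for some $p>1$.

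Proviso (P2) says that the design identifies the parameter, and it has to be checked for the design
and the metric at hand. For instance, let the responses be Poisson with mean $\theta x$, and let
$n^{-1}\sum_{k\leq n}x_k\to\mu\in(0,\infty)$. Then
$h(\theta)=m\mu\{\theta-\theta_0-\theta_0\log(\theta/\theta_0)\}$, and (P2) holds.

Shalizi's conditions, (P2) and (P3) enter only in Steps 2 and 3. The ratio in (\ref{eq:ratio}) is
$\pi(\theta\in V^c|\bX_{n,-i},\bY_{nm})$. If the LOO-CV posterior of $\theta$ is consistent for any
other reason, then Step 1 alone proves the theorem. CB's argument passes through this consistency
and through the inclusion $B_{im}(\theta_0)\subseteq U$, which is our only use of (P1). So the
present proof covers every case in which the original one is valid.

\section{Conclusion}
\label{sec:concl}

Consistency of the LOO-CV posterior rests on two facts. For large $m$, the prior at the true
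parameter is supported inside the given neighborhood. For large $n$, the second half of the sample
rules out distant parameters, and that half does not involve the left-out covariate. Neither fact
needs weak convergence theory, compactness, or continuity of the likelihood in the covariate. Like
CB's Theorem 3, our result concerns a fixed index $i$. We make no claim about their Theorem 4,
which averages over $i\leq n$.

\appendix
\section*{Appendix}

\section{Shalizi's conditions}
\label{app:S}

In our notation, the conditions of \citet{Shalizi09} are as follows.
\begin{itemize}
\item[(S1)] $R_n$ is jointly measurable in the data and $\theta$.
\item[(S2)] The limit $h(\theta)\in[0,\infty]$ exists for all $\theta$ and is measurable.
\item[(S3)] For each $\theta$, $n^{-1}\log R_n(\theta)\to-h(\theta)$ almost surely.
\item[(S4)] $\pi(I)<1$.
\item[(S5)] There are sets $\G_n\to\Theta$ for which
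(1) $\pi(\G_n^c)\leq\alpha e^{-\beta n}$ with $\alpha>0$ and $\beta>2h(\Theta)$;
(2) the limit in (S3) is uniform over $\G_n\setminus I$, as in (\ref{eq:unif});
(3) $h(\G_n)\to h(\Theta)$.
\item[(S6)] Let $\lambda_n(A)=n^{-1}\log\int_AR_n\,d\pi$, and let $\tau(A,\delta)$ be the least
integer beyond which $\lambda_n(A)\leq\delta+\limsup_t\lambda_t(A)$. For each $\delta>0$, almost
surely $n>\tau(\G_n,\delta)$ for all large $n$.
\item[(S7)] $h(\G_n\cap A)\to h(A)$ whenever $\pi(A)>0$.
\end{itemize}

\section{Counterexamples}
\label{app:ex}

In each example $i=1$ and the conclusion of CB's theorem fails. Assumptions
\ref{as:1}--\ref{as:3} and (S1)--(S3) hold by inspection and the strong law. The sets $\G_n$
increase to $\Theta$ and satisfy $h(\G_n)=0$, which gives (S4), (S5)(3) and (S7).

Condition (S6) holds as well. For $A=\G_n$ or $A=\Theta$ we have $\lambda_t(A)\to0$ almost surely:
the lower bound comes from Fatou's lemma, and the upper bound from $E\int R_t\,d\pi\leq1$ and the
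Borel--Cantelli lemma. Hence $\tau(\G_n,\delta)\leq\tau(\Theta,\delta)<\infty$. When $\Theta$ is
finite we take $\G_n=\Theta$, and then (S5) and (P3) are immediate.

\subsection{Failure without (P1)}

Let $\Theta=\{\theta_0\}$, $\mathcal X=(-\infty,0]\cup(1,\infty)$ and $x_1=0$. Put $\eta_0(x)=x$
for $x\leq0$ and $\eta_0(x)=x-1$ for $x>1$, and let the responses be $N(\eta_0(x),1)$. Then (P2)
holds trivially. The posterior of $\eta_0(\tilde x_1)$ is symmetric about $\bar y_1$, so
$\tilde x_1>1$ has posterior probability at least $1/2$ whenever $\bar y_1>0$. Almost surely this
happens for infinitely many $m$.

\subsection{Failure without either part of (P2)}

Let $\Theta=\{1,-1\}$ with equal prior masses, $\theta_0=1$ and
$\mathcal X=\mathbb R\setminus\{0\}$. Put $\eta(x)=\theta x$ for $|x|<2$ and $\eta(x)=x$ otherwise,
so that (P1) holds. Take $x_1=1$ and $x_k=3$ for $k\geq2$. Consider two response distributions.
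\begin{itemize}
\item[(i)] The response is $N(\eta(x),1)$. Then $h\equiv0$, and only the second part of (P2) fails.
\item[(ii)] The response is $\eta(x)$ times a standard exponential variable. Then $R_n(-1)=0$ and
$h(-1)=\infty$, and only the first part of (P2) fails. Here the full-data posterior is exactly the
point mass at $\theta_0$.
\end{itemize}
In both cases $L_n\equiv1$. For large $m$ we have $J_{1m}\subset(0,2)$, so
$B_{1m}(\theta)=\theta J_{1m}$ and $w(1)=w(-1)>0$. Thus $\tilde x_1<0$ has LOO-CV posterior
probability $1/2$ for every $n$.

\subsection{Failure when uniformity holds only on each fixed set}
\label{ex:fixed}

This example and the next are in the spirit of the counterexample of \citet{BSW99}: too much mass
sits on parameters that fit a long initial stretch of the data.

Let $\mathcal X=(0,\infty)$ and $x_k=k$. Let $\Theta$ be the disjoint union of
$\Theta_1=[-\frac12,\frac12]$ and $\Theta_2=\{1,2,\ldots\}$, each of prior mass $1/2$. The prior is
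uniform on $\Theta_1$ and proportional to $\ell^{-5/4}$ on $\Theta_2$. Under $a\in\Theta_1$ the
response is $N(x+a,1)$, and the truth is $a=0$. Under $\ell\in\Theta_2$ the response is
$N(x+\mathbf 1\{x>\ell\},1)$ at integers $x$, and $N(x-2,1)$ elsewhere.

With $W_n=\sum_{k\leq n}\sum_{j\leq m}(y_{kj}-k)$,
\begin{equation}
\log R_n(a)=aW_n-\frac{nma^2}{2},\qquad
\log R_n(\ell)=W_n-W_\ell-\frac{(n-\ell)m}{2}\quad(n\geq\ell).
\label{eq:exR}
\end{equation}
So $h(a)=ma^2/2$ and $h(\ell)=m/2$. The sets $\G_n=\Theta_1\cup\{\ell\leq e^n\}$ satisfy (S5)(1),
and the convergence in (S3) is uniform on each one of them. Fix $m$ and $\by_1$ with
$J_{1m}\subset(\frac12,\frac32)$, as is almost surely the case for large $m$. Then $w$ is a
positive constant, and (P1)--(P3) hold.

Now $L_n(\ell)=1$ for $\ell\geq n$, while the integral over $\Theta_1$ is bounded by a Gaussian
integral. Hence, for some $\kappa>0$,
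\begin{equation}
\int_{\Theta_2}L_n\,d\nu\geq\kappa n^{-1/4},\qquad\int_{\Theta_1}L_n\,d\nu=O_P(n^{-1/2}).
\label{eq:exmass}
\end{equation}
Given any $\theta\in\Theta_2$, we have $\tilde x_1>3/2$ with probability one. So
$\pi(\tilde x_1>3/2|\bX_{n,-1},\bY_{nm})\to1$ in probability as $n\to\infty$, although $x_1=1$.

\subsection{Failure without (P3)}

We change $\Theta_2$ so that (\ref{eq:unif}) holds and the heavy tail is produced by $w$. Its
points are now $\theta=(\ell,M,u)$ with integers $\ell\geq1$, $M\geq2$ and $u\in\mathbb R^M$. The
pair $(\ell,M)$ has prior mass proportional to $e^{-\ell^2}2^{-M}$, and given this pair $u$ is
standard normal. Put $\sigma_\ell=\ell^{5/4}e^{-\ell^2}\leq1$. Let $T(u)$ be the right endpoint of
the interval in (\ref{eq:prior}) computed from the sample $u$.

The responses at integers $x$ are as before. At other $x$, the response is $\sigma_\ell\log x$ plus
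noise. The noise density $\rho_\theta$ is the equal mixture of the $2M$ densities
$N(\pm(u_j-T(u)),\sigma_\ell^2)$, and so has mean zero. Formula (\ref{eq:exR}) is unchanged.
Therefore (P1) and (P2) hold, and $\G_n=\Theta_1\cup\{\ell\leq\sqrt n\}$ satisfies (S5), including
(\ref{eq:unif}).

Fix $m$ and $\by_1$ as before, and write $J=J_{1m}$. For $\theta\in\Theta_2$, the substitution
$t=\sigma_\ell\log x$ gives
\[
w(\theta)=\int_Jp_\ell(t)\prod_{j\leq m}\rho_\theta(y_{1j}-t)\,dt,\qquad
p_\ell(t)=\frac{e^{(t-T(\by_1))/\sigma_\ell}}{\sigma_\ell\,(1-e^{-\Leb(J)/\sigma_\ell})},
\]
where $p_\ell$ is a probability density on $J$.

\emph{The posterior is proper.}
Let $q_\theta(\by_1)=\int_{1/2}^{3/2}\prod_j\rho_\theta(y_{1j}-t)\,dt$, a probability density on
$\mathbb R^m$. Then $w(\theta)\leq(1-e^{-\Leb(J)})^{-1}\sigma_\ell^{-1}q_\theta(\by_1)$. Since
$\sum_\ell e^{-\ell^2}/\sigma_\ell<\infty$, the function
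$\int_{\Theta_2}\sigma_\ell^{-1}q_\theta\,d\pi$ is integrable on $\mathbb R^m$. It is therefore
finite almost everywhere, and $\nu$ is almost surely finite.

\emph{The posterior is inconsistent.}
Below, $\kappa$ denotes positive constants. These and the $O(\cdot)$ terms may depend on $c$, $m$
and $\by_1$, but not on $\ell$. Take $M=m$, and consider those $u$ for which $b=u_1-y_{11}$
satisfies $|b|\leq1$ and $|u_j-y_{1j}-b|\leq\sigma_\ell$ for $2\leq j\leq m$. They have Gaussian
probability at least $\kappa\sigma_\ell^{m-1}$. The function $T$ is Lipschitz and commutes with
adding a constant to all coordinates, so for these $u$,
\[
u_j-T(u)=y_{1j}-T(\by_1)+O(\sigma_\ell),\qquad j=1,\ldots,m.
\]
The density $p_\ell$ gives mass at least $1-e^{-1}$ to the points $t$ within $\sigma_\ell$ of
$T(\by_1)$. For such $t$, every factor $\rho_\theta(y_{1j}-t)$ is at least $\kappa/\sigma_\ell$.
Thus $w(\theta)\geq\kappa\sigma_\ell^{-m}$, and the points with a given $\ell$ have $\nu$-measure
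at least $\kappa e^{-\ell^2}/\sigma_\ell=\kappa\ell^{-5/4}$. So (\ref{eq:exmass}) holds again.
Given $\theta\in\Theta_2$, we have $\tilde x_1\geq e^{1/2}>3/2$ with probability one, and
consistency fails as in Section \ref{ex:fixed}.

\end{document}
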